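# Period thresholds for temporally correlated QAOA on the even ring of disagrees at polynomial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlating the angles of a variational circuit across layers can enlarge its gradients, but it also restricts the states that the circuit can prepare. We quantify this restriction for the quantum approximate optimization algorithm (QAOA) on the ring of disagrees with an even number $n$ of qubits, when the angles repeat with period $p\le\sqrt n$. For circuits made of polynomially many whole periods, the least expected fraction of uncut edges is $p^{-3}$, up to powers of $\ln n$. If the circuit continues for a fixed number $s$ of layers into the next period, the exponent $3$ becomes $4s+3$. The lower bound holds for all angles, and the matching construction has depth at most $(1+\varepsilon)n/2$. For whole periods and polynomial depth, $p\approx n^{1/3}$ therefore separates a uniformly flat global cost landscape from near-certain success at nearly optimal depth. At unrestricted depth, period one already achieves success probability arbitrarily close to one.

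## 1. Introduction

A simple way to reduce the dimension of a variational quantum algorithm is to repeat one block of gates with the same parameters. Jiang, Rieffel and Wang [1] obtained a near-optimal search algorithm in this way, and proposed periodic angles as a strategy for QAOA [2] more generally. Volkoff and Coles [3] showed that correlated parameters can circumvent barren plateau landscapes. They expected a tradeoff between this gain and the complexity of the algorithm.

Their example of the tradeoff was the ring of disagrees, i.e., MaxCut on a cycle. With the same two angles in every layer, an expansion to first order in the driver angle indicated that a global cost function needs exponential depth to develop large gradients. They left open whether layer-correlated QAOA still solves the problem, and gave numerical evidence for $n\le10$ that its performance improves with depth.

In this work we determine, up to logarithmic factors, how much temporal correlation the even ring tolerates at polynomial depth. One block of $p<n/2$ layers leaves, at best, a fraction $1/(2p+2)$ of the edges uncut [4–6]. For $p\le\sqrt n$, we show that repeating a suitable block lowers this fraction to about $p^{-3}$ (Section 3). Our main result is that no choice of angles and no polynomial number of repetitions does substantially better (Section 4).

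The exponent depends on where the circuit stops. If it ends a fixed number $s$ of layers after its last whole period, the optimal fraction is about $p^{-(4s+3)}$. The period needed to find a maximum cut at polynomial depth is then about $n^{1/(4s+3)}$.

Finally, we show that the two-angle circuit of [3] solves every even ring to arbitrary accuracy when its depth is unrestricted (Section 5). By our lower bound, the depth it needs is more than quasipolynomial. This answers the question of [3] for even rings.

## 2. Background

Throughout, $n\ge4$ is even. Let $J_x=\frac12\sum_j\sigma_x^{(j)}$, and let $H_C=\frac n2-\frac12\sum_j\sigma_z^{(j)}\sigma_z^{(j+1)}$ count the cut edges of the ring. The variational state at depth $L$ is

$$
e^{-i\beta_LJ_x}e^{-i\gamma_LH_C}\cdots e^{-i\beta_1J_x}e^{-i\gamma_1H_C}\,|+\rangle^{\otimes n}. \tag{1}
$$

We use two measures of performance. The local cost $\Delta=n-\langle H_C\rangle$ is the expected number of uncut edges. The global cost is determined by the probability $\mathcal F$ of observing a maximum cut.

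**Definition 1** (Periodic schedule). The schedule in (1) has *period* $p\le L$ if $(\beta_{l+p},\gamma_{l+p})=(\beta_l,\gamma_l)$ whenever $l+p\le L$. We write $L=Rp+s$ with $0\le s<p$, and call $s$ the *remainder*.

The correlated circuit in Appendix C of [3] has $p=1$ and $s=0$.

We use the free-fermion reduction of Wang, Hadfield, Jiang and Rieffel [7]; see also [5, Appendix A]. The evolution takes place on $n/2$ independent pseudospins, labelled by the modes $k=\pi/n,3\pi/n,\dots,(n-1)\pi/n$. Each starts in $|0\rangle$, and a layer acts on it as

$$
e^{-i\beta\sigma_z}\,e^{-i\gamma(\cos k\,\sigma_z+\sin k\,\sigma_x)}. \tag{2}
$$

Put $|b_k\rangle=(\cos\frac k2,\sin\frac k2)^{\mathsf T}$ and $|b_k^\perp\rangle=(-\sin\frac k2,\cos\frac k2)^{\mathsf T}$. In this representation, $n-H_C=2\sum_k|b_k^\perp\rangle\langle b_k^\perp|$.

Let $U(k)$ be the product of the first $p$ layers and $B(k)$ that of the first $s$ layers. Then

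$$
q(k):=\big|\langle b_k^\perp|B(k)U(k)^R|0\rangle\big|^2,\qquad
\Delta=2\sum_kq(k),\qquad \mathcal F=\prod_k(1-q(k)). \tag{3}
$$

In particular,

$$
1-\Delta/2\le\mathcal F\le e^{-\Delta/2}. \tag{4}
$$

We regard $U$, $B$ and $q$ as $2\pi$-periodic functions of a real variable. A product $V$ of $d$ layers is an $SU(2)$-valued trigonometric polynomial of degree at most $d$ satisfying

$$
V(-k)=\sigma_zV(k)\sigma_z. \tag{5}
$$

We call any function with these properties an *admissible loop of degree $d$*. Such a loop is diagonal at $k=0$ and $k=\pi$.

### 2.1. Earlier results on the ring and on repeated blocks

For unrestricted angles and $L<n/2$, Mbeng, Fazio and Santoro [4] proved $\Delta\ge n/(2L+2)$. Marwaha [5] and Kol *et al.* [6] proved that this bound is attained, as conjectured in [2]. By (4), depth at least $n/2$ is necessary for $\mathcal F>e^{-1/2}$. These results give no lower bound once $L\ge n/2$, which is the regime of interest here.

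At depth $n/2$ the ring can be solved exactly. One solution has constant angles apart from two in the middle of the circuit [5, Claim 15]. The obstruction that we find is therefore caused by periodicity, and not merely by a shortage of distinct angle values.

Park and Killoran [8] also used repeated blocks to retain large gradients in the Hamiltonian variational ansatz. We are not aware of earlier matching bounds on the performance of periodic QAOA in terms of its period.

## 3. Small cost from a repeated block

**Theorem 1.** *Fix an integer $s\ge0$ and $0<\varepsilon\le1$. There is a constant $C=C(s,\varepsilon)$ with the following property. For every even $n\ge C$ and every $p$ with $s<p\le\sqrt n$, some schedule of period $p$, remainder $s$ and depth $L\le(1+\varepsilon)n/2$ satisfies*

$$
\Delta\le n\left(\frac{C\ln^{3/2}n}{p}\right)^{4s+3}. \tag{6}
$$

The proof is in Appendix A. It uses the connection between the ring and quantum signal processing found in [5,6], together with the fixed-point search sequences of Yoder, Low and Chuang [9].

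The idea is simplest for $s=0$. A rotation by $\pi$ about the bisector of the Bloch vectors of $|0\rangle$ and $|b_k\rangle$ solves mode $k$. We give $U(k)$ this axis and an eigenphase linear in $k$. Its slope is chosen so that the eigenphase of $U^R$ advances by exactly $\pi$ from one mode to the next. All modes then receive the same rotation angle.

The symmetry (5) prevents this pattern from holding at both $k=0$ and $k=\pi$. We give it up on an interval of length about $1/p$ next to $k=0$. That interval contains about $n/p$ modes, each already within infidelity about $p^{-2}$ of its target, so the total cost is about $n/p^3$. A remainder of $s$ layers reduces this infidelity to about $p^{-(4s+2)}$.

## 4. Limits of temporal correlation

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider a schedule on an even ring with period $p\le\sqrt n$, remainder $s$ and depth $L\le n^a$, where $a\ge2$. Put*

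$$
\Lambda=(s+1)\,e^{(\ln a)^2}\ln n .
$$

*If $\Lambda^{C_0}\le n$, then for every choice of angles*

$$
\Delta\ge\frac{n}{p^{4s+3}\,\Lambda^{C_0(s+1)}}. \tag{7}
$$

Here $a$ and $s$ may depend on $n$. The proof is in Appendix C and uses two lemmas from Appendix B.

The difficulty is to exclude finely tuned angles for which the phases accumulated over many repetitions happen to align. We show that a cost below (7) forces the eigenphase of $U^R$ to have an essentially constant slope, up to sign, of $\lambda\pi$ per mode for an integer $\lambda$. If $\lambda$ is odd, the modes near $k=0$ fail. If it is even, those near $k=\pi$ fail. This last comparison is in the spirit of Kitaev's parity invariant [10].

### 4.1. Thresholds for the period

Fix $s$ and $a\ge2$, and minimize over all angles and all depths $L\le n^a$ with remainder $s$. For large even $n$ and $s<p\le\sqrt n$, the two theorems give

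$$
p^{-(4s+3)}(\ln n)^{-O(1)}\le\min\frac{\Delta}{n}\le p^{-(4s+3)}(\ln n)^{O(1)}. \tag{8}
$$

The success probability has a corresponding transition. Fix $s$ and $0<\varepsilon\le1$.

* If $n^{1/(4s+3)}\ln^2n\le p\le\sqrt n$, then (4) and (6) give schedules with $\mathcal F\to1$ at depth at most $(1+\varepsilon)n/2$.
* If $p\le n^{1/(4s+3)-\varepsilon}$, there is $c=c(s,\varepsilon)>0$ such that, for large $n$ and all angles,

$$
\mathcal F\le\exp(-n^{2\varepsilon})\qquad\text{whenever}\qquad L\le\exp\!\big(e^{c\sqrt{\ln n}}\big). \tag{9}
$$

To obtain (9), take $a=e^{c\sqrt{\ln n}}$. Then $\Lambda=(s+1)n^{c^2}\ln n$, and (7) gives $\Delta\ge2n^{2\varepsilon}$ when $c$ is small. The range of depths in (9) includes every quasipolynomial.

Even if the remainder is unrestricted, (7) shows that $\mathcal F\ge1/2$ at polynomial depth requires $p=\Omega(\ln n/\ln\ln n)$.

### 4.2. Gradients of the global cost function

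Each shared angle occurs at most $L$ times, and its generator has norm at most $n$. Every partial derivative therefore obeys $|\partial_\nu\mathcal F|\le2nL\sqrt{\mathcal F}$. Under the conditions of (9),

$$
\sup_{\beta,\gamma}|\partial_\nu\mathcal F|\le\exp(-n^{\varepsilon}). \tag{10}
$$

This decay is stretched exponential, whereas the definition of a barren plateau in [3] asks for exponential decay. On the other hand, (10) holds at every point, so no initialization avoids it.

In the other direction, gradient variances need not be exponentially small at linear depth. Take the schedule of Theorem 1 with $s=0$, $\varepsilon=1$ and $p=\lceil n^{1/4}\rceil$. By (A.3), $\max_kq(k)=o(1)$ over the modes, and $\sum_kq(k)=O(n^{1/4}\ln^{9/2}n)$.

Changing each angle by at most $n^{-3}$ changes each amplitude in (3) by at most $2n^{-2}$. Thus $\mathcal F\ge\exp(-O(n^{1/4}\ln^{9/2}n))$ on a cube of relative volume $n^{-O(p)}$. On an equal cube around the origin, $\Delta\ge n/3$ and $\mathcal F\le e^{-n/6}$.

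Now keep this depth and period, and draw the $2p$ angles uniformly from $[0,2\pi)$. Parseval's identity gives $\sum_\nu\operatorname{Var}\partial_\nu\mathcal F\ge\operatorname{Var}\mathcal F$. Comparing the two cubes yields

$$
\max_\nu\operatorname{Var}\partial_\nu\mathcal F\ge\exp\!\big(-O(n^{1/4}\ln^{9/2}n)\big). \tag{11}
$$

This bound does not imply efficient training.

## 5. Two angles at unrestricted depth

Some restriction on depth is necessary in Theorem 2.

**Proposition 3.** *Fix an even $n$, and take $p=1$ and $\gamma=\beta$. For all but countably many $\beta$, one has $\sup_L\mathcal F=1$ and $\inf_L\Delta=0$.*

*Proof.* Let $Z=e^{-i\beta\sigma_z}$ and $N=\cos\frac k2\,\sigma_z+\sin\frac k2\,\sigma_x$. Then $U=(ZN)^2$ and $N|1\rangle=-|b_k^\perp\rangle$. The matrix $iZN\in SU(2)$ has eigenphases $\pm\omega_k$, where $\omega_k=\arccos(\sin\beta\cos\frac k2)$. Hence

$$
q(k)=\big|\langle1|(ZN)^{2L+1}|0\rangle\big|^2\le\sin^2\big((2L+1)\omega_k\big).
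$$

The numbers $\cos\frac k2$ are distinct and positive. Comparing odd Taylor coefficients gives a Vandermonde system, so the functions $x\mapsto\arccos(x\cos\frac k2)$ and the constant $\pi$ are linearly independent. By analyticity, each nontrivial integer relation among their values holds for only countably many $x\in(-1,1)$.

Outside a countable set of $\beta$, Kronecker's theorem therefore makes the vectors $((2L+1)\omega_k)_k$ dense modulo $\pi$. In particular, they approach zero. ∎

## 6. Conclusions

On the even ring, for $p\le\sqrt n$, fixed remainder and polynomial depth, the loss caused by periodic correlation is given by (8). With whole periods, about $n^{1/3}$ parameters suffice to solve the problem at nearly the minimal depth. A period smaller by a power of $n$ cannot be compensated by quasipolynomial depth.

The stopping point is a resource in its own right. Running one layer into the next period lowers the threshold from $n^{1/3}$ to $n^{1/7}$ without adding a parameter.

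We have not determined the logarithmic factors in (8), or the true depth needed in Proposition 3. Our proofs rely on the free-fermion structure of the ring, and the corresponding tradeoff for other graphs remains open.

## Appendix A. Proof of (6)

We first record two standard consequences of quantum signal processing [11,12] in the form that we need.

**Lemma A.**

*(i) An admissible loop of degree $d$ is a product of $d+1$ layers (2).*

*(ii) Let $\theta$ be real and odd on $\mathbb R$, with $e^{i\theta}$ of period $2\pi$. Suppose that $\theta$ is analytic with $|\operatorname{Im}\theta|\le M$ on $|\operatorname{Im}k|\le r$. Then $e^{-i\theta\sigma_x}$ and $e^{-i\theta\sigma_y}$ are uniformly within $O(r^{-1/2}e^{(M-dr)/2})$ of admissible loops of degree $d$.*

*Proof.* (i) Put $x=\cos\frac k2$. By (5), $V_{00}$ is an even polynomial in $x$ of degree at most $2d$. Likewise, $V_{01}$ is $\sqrt{1-x^2}$ times an odd polynomial of degree at most $2d-1$. Theorem 3 of [11] states that every $SU(2)$-valued function of this form equals

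$$
e^{i\phi_0\sigma_z}\prod_{j=1}^{2d}\big(e^{ik\sigma_x/2}e^{i\phi_j\sigma_z}\big)
$$

for some real $\phi_j$. By changing these phases, we may replace the factors $e^{ik\sigma_x/2}$ alternately by $e^{-ik\sigma_y/2}$ and $e^{ik\sigma_y/2}$. Since $e^{-ik\sigma_y/2}\sigma_ze^{ik\sigma_y/2}=\cos k\,\sigma_z+\sin k\,\sigma_x$, the result consists of $d$ layers and one extra mixer gate.

(ii) The Fourier coefficients of $e^{i\theta}$ are real, and the $j$th is at most $e^{M-|j|r}$ in modulus. Truncation at degree $d$ has error at most $\rho=2e^{M-dr}/r$. Divide the truncation by $1+\rho$ to obtain $h$ with $|h|\le1$ and $|h-e^{i\theta}|\le2\rho$.

The Fejér–Riesz theorem gives a trigonometric polynomial $g$ of degree at most $d$, with real Fourier coefficients, such that $|g|^2=1-|h|^2\le4\rho$. The loop

$$
\operatorname{Re}h-i\big(\operatorname{Im}h\,\sigma_x+\operatorname{Im}g\,\sigma_y+\operatorname{Re}g\,\sigma_z\big)
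$$

is admissible and has the required accuracy. Exchanging $\sigma_x$ and $\sigma_y$ gives the other case. ∎

Constants in the rest of this appendix depend on $s$ and $\varepsilon$. Set

$$
\tau=C'\frac{\ln n}{p},\qquad \delta=C'\tau\sqrt{\ln n}.
$$

We call an error *negligible* if it can be made smaller than any prescribed inverse power of $n$ by taking $C'$ large. We may assume $\delta\le1/10$, since otherwise (6) follows from $\Delta\le n$.

By *smoothing* we mean convolution with the Gaussian density of standard deviation $\tau$. Smoothing a function bounded by $M$ gives an entire function bounded by $Me^{(\operatorname{Im}k)^2/2\tau^2}$.

**The remainder.** Layer (2) is a generalized Grover iterate with source $|0\rangle$ and target $|b_k\rangle$. For each $x>1$, Ref. [9] gives $s$ such iterates, with angles independent of $k$, whose failure probability is

$$
T_{2s+1}\big(x\sin\tfrac k2\big)^2\big/\,T_{2s+1}(x)^2.
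$$

Here $T_j$ is the Chebyshev polynomial. Let $x\to\infty$ and take a convergent subsequence of the angles. This gives an $s$-layer circuit $B$ with

$$
\big|\langle b_k^\perp|B|0\rangle\big|^2=\sin^{4s+2}(k/2). \tag{A.1}
$$

For $s=0$, take $B=I$.

**The axis.** Write $B^{-1}|b_k\rangle=(\psi_0,\psi_1)^{\mathsf T}$ and $\kappa=\pi-k\in[-\pi,\pi]$. By (5), $\psi_0$ is odd and $\psi_1$ is even in $\kappa$. By (A.1), the only zero of $\psi_0$ in this interval is a simple zero at $\kappa=0$.

Multiply the vector by the even, real-analytic phase that makes $\psi_0/\kappa$ positive. Write the result as $(N_z,N_x+iN_y)^{\mathsf T}$. Then $N$ is a real-analytic unit vector with

$$
(N\cdot\sigma)|0\rangle\propto B^{-1}|b_k\rangle. \tag{A.2}
$$

The components $N_x,N_y$ are even, while $N_z$ is odd and has just one simple zero.

After a constant rotation about the $z$ axis, $N=(1,0,0)$ at $\kappa=0$. Then $N_y/N_z$ is analytic and odd, so a rotation about $x$ through an odd analytic angle moves $N$ into the $xz$ plane. A rotation about $y$ through another odd analytic angle moves it to $(1,0,0)$. Consequently,

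$$
N\cdot\sigma=V\sigma_xV^{-1},\qquad V=e^{-i\phi\sigma_z}e^{-i\xi_1(\kappa)\sigma_x}e^{-i\xi_2(\kappa)\sigma_y},
$$

where $\phi$ is constant and $\xi_1,\xi_2$ are real, odd and analytic near $[-\pi,\pi]$.

Let $\kappa_\tau(k)$ be the smoothing of the periodic sawtooth that equals $\pi-k$ on $(0,2\pi)$. It is odd and takes values in $[-\pi,\pi]$ on the real axis. It differs negligibly from $\pi-k$ on $[\delta,\pi]$, and its derivative is $O(1/\tau)$ on $|\operatorname{Im}k|\le\tau$.

The functions $\xi_j(\kappa_\tau(k))$ are therefore analytic and bounded on a strip $|\operatorname{Im}k|\le c\tau$. By Lemma A(ii), the loop $V_\tau(k)=V(\kappa_\tau(k))$ is negligibly close to an admissible loop of degree at most $\varepsilon p/50$.

**The eigenphase.** Put

$$
R=\left\lfloor\frac{(1+\varepsilon)n/2-s}{p}\right\rfloor,\qquad m=\frac{n}{2R}.
$$

For large $n$, we have $p/2\le m\le(1-\varepsilon/3)p$. Since $\pi/m\le\delta$, we can choose $k_0\in[2\delta,3\delta]$ with $m(\pi-k_0)\in\pi\mathbb Z$.

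Define $\theta_0(k)=m\max(k-k_0,0)$ on $[0,\pi]$. Extend it to an odd function satisfying $\theta_0(k+2\pi)=\theta_0(k)+2\theta_0(\pi)$. This extension is linear across $k=\pi$. Its smoothing $\theta$ differs negligibly from $\theta_0$ on $[0,\delta]\cup[4\delta,\pi]$.

Since $|\theta_0'|\le m$, on the strip of half-width $r=\tau\sqrt{\varepsilon/6}$ we have

$$
|\operatorname{Im}\theta|\le mre^{\varepsilon/12}\le(1-\varepsilon/6)pr.
$$

By Lemma A(ii), $e^{-i\theta\sigma_x}$ is negligibly close to an admissible loop of degree $\lfloor(1-\varepsilon/12)p\rfloor$.

**The schedule.** Combining these approximations gives an admissible loop $U$, of degree at most $(1-\varepsilon/24)p$, that is negligibly close to $V_\tau e^{-i\theta\sigma_x}V_\tau^{-1}$. The assumption $\delta\le1/10$ forces $p$ to grow with $n$. Hence, for large $n$, Lemma A(i) realizes $UB^{-1}$ with at most $p-s$ layers.

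Let one period consist of $B$ followed by these layers, padded with identity layers. The circuit of depth $Rp+s$ acts as $BU^R$. Since $R\le n$, its failure amplitude is, up to a negligible error,

$$
\cos(R\theta)\,\langle b_k^\perp|B|0\rangle-i\sin(R\theta)\,\langle b_k^\perp|BV_\tau\sigma_xV_\tau^{-1}|0\rangle.
$$

The second term is negligible on $[0,\delta]$ because $\theta_0=0$ there. It is negligible on $[\delta,\pi]$ by (A.2).

At a mode $k=(2j+1)\pi/n\ge4\delta$, the first term is also negligible. Indeed, since $n$ is even,

$$
R\theta_0(k)=R\theta_0(\pi)-\tfrac\pi2(n-2j-1)\in\tfrac\pi2+\pi\mathbb Z.
$$

Thus, for $C'$ large, every mode satisfies

$$
\sqrt{q(k)}\le(2\delta)^{2s+1}\,\mathbf 1_{\{k<4\delta\}}+n^{-2s-2}. \tag{A.3}
$$

There are $O(n\delta)$ modes below $4\delta$, and $\delta\ge n^{-1/2}$. Therefore $\Delta=O(n\delta^{4s+3})$, which proves (6). ∎

## Appendix B. Polynomials with nearly integer values

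Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $|f|_I=\sup_I|f|$. We repeatedly use Markov's inequality [13]: a polynomial $P$ of degree at most $N$ on an interval $I$ satisfies $|P'|_I\le2N^2|P|_I/|I|$.

For $Q(z)=\sum_te_tz^t\in\mathbb Z[z]$, the *length* is $\sum_t|e_t|$ and the *order* is the multiplicity of the zero at $z=1$. Order $d$ means that $\sum_te_tt^i$ vanishes for $0\le i<d$ but not for $i=d$.

Such polynomials will serve as finite-difference operators. The obvious choice $(1-z)^d$ has length $2^d$. To do better, we start from the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

**Lemma B1.** *For every $d\ge1$ there is an integer polynomial of order exactly $d$ whose degree and length are at most $\exp(C\ln^2(2d))$.*

*Proof.* Take $M=\lceil Cd^2\ln(2d)\rceil$, so that $2^M>(2M)^{d^2}$. Two distinct subsets of $\{0,\dots,M-1\}$ then have equal power sums of exponents $0,\dots,d-1$. Their difference gives coefficients $e_t\in\{0,\pm1\}$ of some order $d'\ge d$.

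By [14], a nonzero polynomial of degree at most $M$ with coefficients in $\{0,\pm1\}$ has order $O(\sqrt M)$. Hence $m=\lceil d'/d\rceil=O(\sqrt{\ln(2d)})$. Also, $d_1=\lceil d'/m\rceil$ lies in $[d/2,d]$.

Consider $\sum_te_tz^{(t+b)^m}$. Its moments $\sum_te_t(t+b)^{mi}$ vanish for $i<d_1$. For $i=d_1$, the moment is a nonzero polynomial in $b$ of degree $md_1-d'<m$. Some $b\in\{0,\dots,m-1\}$ therefore gives order exactly $d_1$, with length at most $M$ and degree at most $(M+m)^m$.

If $d_1<d$, repeat with $d-d_1$ in place of $d$. The process produces at most $1+\log_2d$ polynomials, and their product has the required properties. ∎

The next lemma says that a derivative of a nearly integer-valued polynomial cannot have intermediate size.

**Lemma B2.** *Let $H\ge16$ and $K\ge H^{10}$. Let $\Gamma$ be a translate of $K^{-1}\mathbb Z$, and let $I$ be a closed interval with $1/H\le|I|\le1$. Suppose that some integer polynomial of order $d\ge1$ has degree and length at most $H$. If a real polynomial $P$ of degree at most $H$ satisfies*

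$$
\sum_{u\in\Gamma\cap I}\|P(u)\|\le KH^{-10},\qquad |P^{(d)}|_I\le(KH^{-10})^d,
$$

*then $|P^{(d)}|_I\le(4H^4)^d$.*

*Proof.* Let $e_t$ be the coefficients of the integer polynomial, and let $J$ be the left half of $I$. For $u\in J$ and $0\le h\le h_1:=1/(2H^2)$, define

$$
\Phi(u,h)=\sum_te_tP(u+th),\qquad \Psi(h)=\max_{J\times[0,h]}|\Phi|.
$$

At $h_0=H^3/K<h_1$, Taylor's theorem gives

$$
\Psi(h_0)\le H(KH^{-10})^d(Hh_0)^d<1/4.
$$

Suppose that $\Psi(h_*)=1/4$ for some $h_*\in[h_0,h_1]$. On $J\times[0,h_*]$, Markov's inequality gives $|\partial_h\Phi|\le H^2/(2h_*)$ and $|\partial_u\Phi|\le H^3$.

Start at a point where $|\Phi|=1/4$, and round $h$ down to a multiple of $1/K$. This changes $\Phi$ by at most $1/16$. For the rounded $h$, we have $1/8\le|\Phi(u,h)|\le1/4$ on a subinterval of $J$ of length $1/(16H^3)$. That subinterval contains at least $K/(32H^3)$ points of $\Gamma$. Since each shift $th$ preserves $\Gamma$,

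$$
\frac{K}{256H^3}\le\sum_{u\in\Gamma\cap J}\|\Phi(u,h)\|
\le\sum_t|e_t|\sum_{u\in\Gamma\cap I}\|P(u)\|\le KH^{-9}.
$$

This is a contradiction, so $\Psi(h_1)<1/4$ by continuity.

Now $\partial_h^d\Phi(u,0)$ is a nonzero integer multiple of $P^{(d)}(u)$. Applying Markov's inequality $d$ times in $h$ gives $|P^{(d)}|_J\le(2H^2/h_1)^d=(4H^4)^d$. For the right half of $I$, use $u-th$. ∎

## Appendix C. Proof of (7)

Rescale the momentum to $u=100pk$. The period in $u$ is $\ell=200\pi p$, and the modes extend to the lattice

$$
\Gamma=K^{-1}(\mathbb Z+\tfrac12),\qquad K=n/\ell\ge\sqrt n/(200\pi).
$$

Since $q$ is even, $\Delta$ is the sum of $q$ over one period of $\Gamma$.

Put $D=(a+s)\ln n$. Partition $\mathbb R$ into closed *blocks* of equal length $\eta\in[D^{-4}/2,D^{-4}]$, with $\ell/\eta$ an integer. Set $w_0=(\eta^2/p)^{4s+2}$ and $\zeta=\Lambda^{-C_1}$. We derive a contradiction from

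$$
\Delta\le Kw_0\zeta^2. \tag{C.1}
$$

Since $D\le\Lambda^{C}$, this proves (7).

Below, $c$, $C$ and all implied constants are absolute and independent of $C_1$. We choose $C_1$ after them, and $C_0$ last. The hypothesis $n\ge\Lambda^{C_0}$ lets us assume that $D$ is large and that $n^{1/4}$ exceeds every fixed power of $\Lambda$ that occurs.

### C.1. Small cost gives nearly integer phases

Write $U=T-i\,v\cdot\sigma$, where $T=\cos\omega$, $|v|=\sin\omega$ and $0\le\omega\le\pi$. Then

$$
U^R=\cos R\omega+(U-T)\frac{\sin R\omega}{\sin\omega}. \tag{C.2}
$$

Define

$$
A=\langle b_k^\perp|B|0\rangle,\qquad A_1=\langle b_k^\perp|B(U-T)|0\rangle,\qquad w=|A|^2,\qquad S=\operatorname{Re}(\bar AA_1).
$$

The functions $T,v,w,S$ are trigonometric polynomials in $k$ of degree at most $3p$, bounded by one on the real axis. They are therefore bounded by a constant on $|\operatorname{Im}u|\le100$.

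More precisely, $w$ has degree at most $2s+1$, and $w=1$ at $k=\pi$. Factoring it in $e^{ik}$ gives

$$
w=\prod_j\frac{|e^{ik}-z_j|}{|1+z_j|}
$$

for real $k$, with at most $4s+2$ factors. Also, $|1+z_j|\le2+|e^{ik}-z_j|$. Thus $w(u)\ge(c\rho/p)^{4s+2}$ whenever the real point $u$ is at distance at least $\rho\in(0,1]$ from all complex zeros of $w$.

Two consequences follow. Every block contains an interval of length $\eta^2$ on which $w\ge w_0$. Moreover, $w\ge w_0$ throughout any block at distance at least $\eta$ from the zeros.

If $w\ge w_0$ and $R\sin\omega\le\sqrt{w_0}/4$, then (C.2) gives $q\ge w_0/4$. By (C.1), this cannot happen at all lattice points of an interval of length $\eta^2$. Hence every block contains a point at which

$$
w\sin\omega\ge w_0^{3/2}/(4R)\ge e^{-CD}. \tag{C.3}
$$

Consider the trigonometric polynomial

$$
G=w(1-T^2)\big(S^2+w^2(1-T^2)\big).
$$

It is bounded on the strip and is at least $e^{-CD}$ at the points (C.3). By Jensen's formula, it has $O(D)$ zeros in each disc of radius $3$ centred on the real axis.

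Call a block *regular* if $G$ has no zero in the disc of radius $20\eta$ about its midpoint. Any interval of length $2$ is covered, up to measure $O(D\eta)=O(D^{-3})$, by regular blocks contained in it.

On a regular block, define a real phase $\varphi$ by $S+iw\sin\omega=\rho e^{i\varphi}$, where $\rho\ge w\sin\omega>0$. Equation (C.2) gives

$$
\sin\omega\;\operatorname{Re}\big(\bar A\langle b_k^\perp|BU^R|0\rangle\big)=\rho\sin(R\omega+\varphi).
$$

With $y=R\omega/\pi$ and $f=y+\varphi/\pi$, it follows that

$$
q\ge w\sin^2(\pi f)\ge4w_0\|f\|^2. \tag{C.4}
$$

On the disc of radius $20\eta$, the function $\omega$ continues analytically and has bounded imaginary part. The functions $S\pm iw\sin\omega$ are analytic, bounded and nonzero there. Apply the Borel–Carathéodory inequality to $i\omega$ and to their logarithms, centred at a point (C.3) where we take $|\varphi|\le\pi$. This gives $|\omega|\le C$ and $|\varphi|\le CD$ on the disc of radius $4\eta$ about the midpoint.

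A Taylor polynomial $P_I$ of degree $O(D)$ therefore approximates $f$ within $1/n$ on the concentric disc of radius $\eta$. By (C.1), (C.4) and Cauchy–Schwarz, every regular block $I$ satisfies

$$
\sum_{u\in\Gamma\cap I}\|P_I(u)\|\le2K\zeta. \tag{C.5}
$$

Cauchy's estimate also gives $|P_I^{(d)}-y^{(d)}|_I\le CD\,d!\,(2/\eta)^d$.

Let $d_0=\lceil4a\rceil$. Choose $H=\Lambda^{C}\ge16$ so large that

$$
|P_I^{(d)}-y^{(d)}|_I\le H^d\qquad(1\le d\le d_0). \tag{C.6}
$$

We also require $H$ to exceed $1/\eta$, the degrees of the $P_I$, and the bounds of Lemma B1 for all $d\le d_0$. The factor $e^{(\ln a)^2}$ in $\Lambda$ allows this last requirement. Take $C_1$ large enough that $\zeta\le H^{-20}$.

Let $M_d$ be the supremum of $|y^{(d)}|$ over all regular blocks. Lemma B2, (C.5) and (C.6) give

$$
M_d\le(KH^{-11})^d\quad\Longrightarrow\quad M_d\le H^{5d}\qquad(1\le d\le d_0). \tag{C.7}
$$

### C.2. Comparing different blocks

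The function $y$ need not be smooth between regular blocks. We cross these gaps by working with its square.

Fix a window $W=[u_0-1,u_0+1]$. Put $\hat y=y$ if $T(u_0)\ge0$, and $\hat y=R-y$ otherwise. By Bernstein's inequality, $|T(u)-T(u_0)|\le1/4$ on the complex disc $|u-u_0|\le20$.

The function $(\arccos z)^2$ is analytic off $(-\infty,-1]$. Hence $Y=\hat y^2$ is analytic and bounded by $CR^2$ on that disc. On $W$ we also have

$$
c\,\hat y/R\le\sin\omega\le\pi\hat y/R. \tag{C.8}
$$

Set $\mu=1+|\hat y|_W$.

**Lemma C.** *Let $1\le d<d_0$, and suppose that $M_{d+1}\le H^{5(d+1)}$. Let $g$ and $\tilde g$ be the degree-$d$ Taylor polynomials of $\hat y$ at two points of regular blocks contained in $W$. Then*

$$
|Y-g^2|_W\le\Lambda^{Cd}\mu,\qquad
\mu\le|g|_W+\Lambda^{Cd},\qquad
\min_\pm|g\pm\tilde g|_W\le\Lambda^{Cd}.
$$

*Proof.* Approximate $Y$ within $1$ on $W$ by a Taylor polynomial $Y_0$ of degree $O(D)$. On the block where $g$ is based, $|\hat y-g|\le M_{d+1}$, and so $|Y_0-g^2|\le\Lambda^{Cd}\mu$. By Markov's inequality, a bound of the same form holds on that block for all derivatives of $Y_0-g^2$ up to order $2d+1$.

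The derivative of order $2d+1$ is $Y_0^{(2d+1)}$, which does not depend on the block. It is therefore bounded by $\Lambda^{Cd}\mu$ on every regular block in $W$. Every point of $W$ lies within $O(D^{-3})$ of such a block. Markov's inequality on $W$ now gives

$$
|Y_0^{(2d+1)}|_W\le\Lambda^{Cd}\mu+O(D^{-1})\,|Y_0^{(2d+1)}|_W.
$$

Absorb the last term and apply Taylor's theorem to $Y_0-g^2$. This yields $|Y-g^2|_W\le E\mu$ with $E=\Lambda^{Cd}$.

It follows that $(\mu-1)^2\le|g|_W^2+E\mu$, and hence $\mu\le|g|_W+E+2$.

For the last assertion, we may assume $|g|_W\ge|\tilde g|_W$. We may also assume $|g|_W\ge E+2$, since the claim is otherwise immediate. Then $|g^2-\tilde g^2|_W\le4E|g|_W$.

Polynomials of degree at most $d$ satisfy the classical factor inequality $|P_1|_W|P_2|_W\le C^d|P_1P_2|_W$ [13]. Apply it to $g+\tilde g$ and $g-\tilde g$. One of these has norm at least $|g|_W$, so the other has norm at most $4C^dE$. ∎

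### C.3. The slope is a fixed integer, up to sign

Cauchy's estimate and $R\le n^a$ give

$$
M_{d_0}\le Cn^a\,d_0!\,\eta^{-d_0}\le(n^{1/4}\Lambda^C)^{d_0}\le(KH^{-11})^{d_0}.
$$

Thus $M_{d_0}\le H^{5d_0}$ by (C.7). We now descend from $d_0$ to $2$.

Suppose that $2\le d<d_0$ and $M_{d+1}\le H^{5(d+1)}$. Starting from any point $u_0$ of a regular block, choose points $u_i$ in regular blocks with $0<u_{i+1}-u_i\le1/2$ and $u_{i+m}=u_i+\ell$, where $m=O(p)$.

Apply Lemma C to each consecutive pair, in the window centred at $u_i$. Differentiate its last estimate using Markov's inequality. Replacing $y$ by $R-y$ changes the derivatives of orders $d$ and $d-1\ge1$ only by a common sign. We obtain signs $\epsilon_i$, with $\epsilon_0=1$, such that $X_i=\epsilon_iy^{(d)}(u_i)$ and $Z_i=\epsilon_iy^{(d-1)}(u_i)$ satisfy

$$
|X_{i+1}-X_i|\le\Lambda^{Cd},\qquad
|Z_{i+1}-Z_i-X_i(u_{i+1}-u_i)|\le\Lambda^{Cd}.
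$$

The ratios $\epsilon_{i+1}/\epsilon_i$ can be chosen with period $m$. Then $\epsilon_{2m}=1$ and $Z_{2m}=Z_0$. Sum the second estimate over two periods, and use the first to replace each $X_i$ by $X_0$. This gives

$$
2\ell|X_0|\le2m\Lambda^{Cd}+4\ell m\Lambda^{Cd}.
$$

Hence $M_d\le p\Lambda^{Cd}$. Since $p\le CK$ and $d\ge2$, this is at most $(KH^{-11})^d$. Now (C.7) restores the bound $M_d\le H^{5d}$, so constants do not accumulate in the induction. We conclude that

$$
M_2\le H^{10}. \tag{C.9}
$$

On a regular block $I$, (C.5) provides two consecutive lattice points with $\|P_I\|\le C\zeta/\eta$. By the mean value theorem, (C.6) and (C.9), there is an integer $\lambda_I$ with

$$
|P_I'-\lambda_IK|_I\le CK\zeta/\eta+2H^{10}\le KH^{-10}.
$$

The function $\lambda_I(Ku-\frac12)$ takes integer values on $\Gamma$. Subtract it from $P_I$ and apply Lemma B2 with $d=1$. Together with (C.6), this gives

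$$
|y'-\lambda_IK|_I\le H^5. \tag{C.10}
$$

By Lemma C with $d=1$, the values of $|y'|$ at regular points within distance $1/2$ differ by at most $\Lambda^C$. This is much smaller than $K$. Therefore $\lambda=|\lambda_I|$ is the same integer on every regular block.

### C.4. Both parities fail

Centre the window $W$ at $k=0$ if $\lambda$ is odd, and at $k=\pi$ if $\lambda$ is even. From now on, measure $u$ from this centre. Because $n$ is even, the lattice is still given by $Ku\in\mathbb Z+\frac12$. By (5), $Y$ and $v_z$ are even in $u$, while $v_x$ and $v_y$ are odd.

The matrix $B$ is diagonal at the centre, and $\langle b_k^\perp|B$ has bounded derivative in $u$. Hence

$$
\sqrt q=
\begin{cases}
|\langle1|U^R|0\rangle|+O(|u|),&\lambda\text{ odd},\\[2pt]
|\langle0|U^R|0\rangle|+O(|u|),&\lambda\text{ even}.
\end{cases} \tag{C.11}
$$

We use one more consequence of Taylor approximation and Markov's inequality. Suppose that a function is analytic and bounded by $e^{CD}$ on $|u|\le20$, and bounded on $W$ by some $M\ge e^{-CD}$. Then its first two derivatives on $W$ are at most $\Lambda^CM$. In particular, (C.8) gives

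$$
|v'|_W+|v''|_W\le\Lambda^C\mu/R. \tag{C.12}
$$

We show in each case that $q\ge1/4$ at all lattice points of an interval of length at least $\Lambda^{-C}$.

**The case $\lambda=0$.** Lemma C with $d=1$ and (C.10) show that $Y$ varies by at most $\Lambda^C\mu$ on $W$. Thus $\mu\le\hat y(u)+\Lambda^C$ for every $u\in W$.

By (C.8) and the bound $|\sin R\omega|\le\min(1,R\sin\omega)$,

$$
\left|\frac{\sin R\omega}{\sin\omega}\right|\le\frac{CR}{1+\hat y}.
$$

Since $v_x$ and $v_y$ vanish at zero, (C.2) and (C.12) give $|\langle1|U^R|0\rangle|\le\Lambda^C|u|$. The claim follows from unitarity and the second line of (C.11).

**The case $\lambda\ge1$.** Lemma C and (C.10) give a real number $b$ with

$$
\mu\le\lambda K+|b|+\Lambda^C,\qquad
|Y-(\lambda Ku+b)^2|_W\le\Lambda^C(\lambda K+|b|).
$$

Since $Y(1)=Y(-1)$, we obtain $4\lambda K|b|\le2\Lambda^C(\lambda K+|b|)$, and hence $|b|\le\Lambda^C$. Therefore $\mu\le2\lambda K$ and $|Y-\lambda^2K^2u^2|_W\le\Lambda^C\lambda K$.

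Apply the derivative bound above to the even function $Y-\lambda^2K^2u^2$. It gives

$$
Y=\lambda^2K^2u^2+2\lambda Kt+O(\Lambda^C\lambda Ku^2),\qquad
t:=\frac{Y(0)}{2\lambda K}\in[0,\Lambda^C].
$$

Let $u_*$ be a sufficiently large fixed power of $1/\Lambda$. For $u_*/30\le u\le u_*$, taking square roots yields

$$
\hat y=\lambda Ku+\frac tu+O\!\left(\Lambda^Cu+\frac{\Lambda^C}{Ku^3}\right). \tag{C.13}
$$

Also, $|v_z(0)|\le\pi\sqrt{Y(0)}/R$ and $v_z'(0)=0$. By (C.8) and (C.12), on the same interval,

$$
\frac{|v_z|}{\sin\omega}\le\Lambda^C\left(u+\frac1{u\sqrt K}\right). \tag{C.14}
$$

By the choice of $u_*$ and then of $C_0$, both the error in (C.13) and the right side of (C.14) are at most $1/100$.

There is a subinterval of $[u_*/30,u_*]$, of length at least $\Lambda^{-C}$, on which $\|t/u\|\le1/10$. If $t\le u_*/20$, take $[u_*/2,u_*]$. Otherwise the range of $t/u$ has length greater than $1.4$, so it contains $[j-\frac1{10},j+\frac1{10}]$ for some integer $j$. The preimage of this interval is long enough because $|(t/u)'|\le900t/u_*^2\le\Lambda^C$.

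At the lattice points of this subinterval, (C.13) gives $\|\hat y-\lambda/2\|\le0.11$. By (C.2),

$$
|\langle0|U^R|0\rangle|^2=\cos^2(\pi\hat y)+\sin^2(\pi\hat y)\,\frac{v_z^2}{\sin^2\omega}.
$$

This is at least $0.88$ when $\lambda$ is even and at most $0.12$ when $\lambda$ is odd. In both cases, (C.11) gives $q\ge1/4$, as claimed.

We have shown that $\Delta\ge K\Lambda^{-C}$, with $C$ independent of $C_1$. Since $w_0\le1$, this contradicts (C.1) once $C_1$ is large. This proves (7). ∎
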